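\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\KL}{{\mathbb D}}
\newcommand{\Ent}{{\mathbb H}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Approximation Threshold of Minimax\\ Prefix Coding for Uncertain Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a source distribution be known only to lie in a closed subset of a relative entropy ball of radius $R$, and suppose that a worst-case member of the subset can be obtained for any given codeword lengths. Rounding up the ideal lengths gives a prefix code within one code symbol of the minimax optimum. This paper determines how much of that symbol an efficient algorithm can recover. Let $V(R)$ be the largest total variation distance between distributions whose relative entropy is at most $R$. For every fixed $\eps>0$, a code within $V(R)+\eps$ of the optimum can be found in polynomial time. For every fixed $R>0$, coming within $V(R)-\eps$ is NP-hard, even if the subset is also described by an explicit linear system. The threshold is the same for every code alphabet size and for four average-case objectives, among them minimax length and minimax redundancy. If the subset is an explicit list, every accuracy $\eps$ is attainable in polynomial time for fixed $R$, with degree $e^{R/\eps}$ up to factors polynomial in $R$ and $1/\eps$. Under the exponential time hypothesis, no algorithm for all radii reduces the exponent $R/\eps$ by a constant factor. For lists of unrestricted radius, improving on one code symbol by any constant is NP-hard.
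\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

For a known source, the Shannon code is within one code symbol of the best prefix code, and Huffman's algorithm removes that loss. For a source known only to belong to a class, the first statement survives: one solves a convex minimax problem for real-valued lengths and rounds them up. No counterpart of Huffman's algorithm is known for a general class under an average-case objective. We determine the best guarantee that a polynomial-time counterpart can have, as a function of the radius of a relative entropy ball containing the class.

The source alphabet is $\{1,\ldots,M\}$ with $M\ge2$, and the code alphabet has a fixed size $D\ge2$. A \emph{code} is identified with its vector of lengths, so the set of codes is
\[
\cC=\Big\{\ell\in{\mathbb Z}_{>0}^M:\ \sum_i D^{-\ell_i}\le1\Big\}.
\]
We write $\E_\nu(x)=\sum_i\nu_ix_i$ and $\nu(W)=\sum_{i\in W}\nu_i$, and $\log$ is the natural logarithm. Given a nominal distribution $\mu$ with positive entries and a radius $R>0$, let
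\[
\cM_R=\{\nu:\KL(\nu\|\mu)\le R\},\quad
\KL(\nu\|\mu)=\sum_i\nu_i\log\frac{\nu_i}{\mu_i}.
\]
The true distribution lies in a nonempty closed set $\cN\subseteq\cM_R$. We use the ball through the standard inequality
\begin{equation}
\E_\nu(\xi)\le\KL(\nu\|\mu)+\log\E_\mu(e^{\xi}),\qquad \xi\in{\mathbb R}^M. \label{gibbs}
\end{equation}

Let $\bd(b\|a)$ be the binary relative entropy, and define
\begin{equation}
V(R)=\max\{b-a:\ a,b\in[0,1],\ \bd(b\|a)\le R\}. \label{V}
\end{equation}
By data processing, $\nu(W)-\mu(W)\le V(R)$ for every $\nu\in\cM_R$ and every $W$. This is the sharp form of Pinsker's inequality, studied in \cite{vajda,fht}. Taking $b=1$ in (\ref{V}), and using Pinsker's inequality itself, gives
\[
1-e^{-R}\le V(R)\le\min\big(1,\sqrt{R/2}\big).
\]

\subsection{Objectives}

For a real vector $x$ of lengths and a baseline $B$, put
\begin{equation}
J(x)=\max_{\nu\in\cN}\big(\E_\nu(x)-B(\nu)\big),\qquad
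J^*=\min_{\ell\in\cC}J(\ell). \label{J}
\end{equation}
The \emph{excess} of a code $\ell$ is $J(\ell)-J^*$. Four baselines are considered.

{\it Minimax Length}: Here $B=0$ \cite{cr05}.

{\it Minimax Redundancy}: Here $B$ is the entropy $\Ent_D(\nu)$ in base $D$ \cite{davisson,brc}.

{\it Gawrychowski-Gagie Redundancy}: Here $B(\nu)=-\sum_i\nu_i\log_D\mu_i$, the cost of the ideal nominal code \cite{gg,brc}.

{\it Minimax Regret}: Here $B$ is $\Lambda(\nu)=\min_{\ell\in\cC}\E_\nu(\ell)$, the cost of the Huffman code of the true source \cite{adem}.

Unless one objective is named, each result holds for all four. Each baseline is continuous and concave, and is invariant under permutations of the symbols when $\mu$ is uniform. The function $J$ is convex and nondecreasing, and
\begin{equation}
J(x')-J(x)\le\max_{\nu\in\cN}\E_\nu(x'-x). \label{lip}
\end{equation}

An algorithm receives $\mu$, $R$ and access to $\cN$. The attainable excess depends on the kind of access.

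{\it Worst-Case Oracle}: Given $x$, the oracle returns a maximizer in (\ref{J}). Section~\ref{sec:alg} attains excess $V(R)+\eps$ in polynomial time for each fixed $\eps>0$. Section~\ref{sec:hard} shows that excess $V(R)-\eps$ requires exponentially many calls.

{\it Linear System}: The set is $\cN=\{\nu: A\nu+A'\zeta\le c \text{ for some }\zeta\}$, with $A,A',c$ given. This covers moment constraints, total variation balls and transportation constraints. For the length and Gawrychowski-Gagie objectives, the oracle is then a linear program. For the other two objectives it remains an assumption. Section~\ref{sec:hard} shows that excess $V(R)-\eps$ is NP-hard even when the system and the oracle are both supplied. Thus $V(R)$ is the exact threshold, unless P${}={}$NP.

{\it List}: The set consists of $k$ given distributions. Section~\ref{sec:list} attains any fixed positive excess in polynomial time when $R$ is fixed, and bounds the degree of the polynomial from both sides. It also shows that the threshold is one full code symbol when $R$ is unrestricted, unless P${}={}$NP.

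Section~\ref{sec:ball} shows that $V(R)$ also governs two classical principles of universal coding, up to a term proportional to $\mu_{\max}=\max_i\mu_i$. These are the replacement of $\cN$ by its smallest enclosing ball and the equality of minimax and maximin.

All inputs are rational. In the algorithms, real quantities and oracle answers are computed to polynomially many digits. Each error bound below leaves a margin that absorbs the numerical error. Implied constants may depend on $D$.

\subsection{Literature Review}

Minimax redundancy goes back to Davisson \cite{davisson}. Davisson and Leon-Garcia \cite{dlg} identify its real-valued version with a channel capacity, which yields a prefix code within one symbol of optimal. Coding for a whole relative entropy ball was studied by Charalambous and Rezaei \cite{cr05} for length and by Baer, Rezaei and Charalambous \cite{brc} for redundancy. Both papers are led to exponential Huffman coding \cite{hkt,parker,humblet}. The second motivates the ball by observing that, for ideal lengths, any set may be replaced by its smallest enclosing ball. Our starting point is the question of what that replacement costs for prefix codes, and whether the cost can be avoided. Total variation balls are treated in \cite{ccl}. The maximal pointwise objective behaves differently from ours: it can be minimized exactly for any set, once the largest probability of each symbol is known \cite{ds,baer06,gg}.

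The closest complexity result is that of Angelopoulos, D\"urr, Elenter and Melidi \cite{adem}. They prove that exact minimax length and minimax regret coding are NP-hard for two listed sources, and construct a code of regret at most $\lceil\log_2k\rceil$ for $k$ sources. Their reduction is from a partition problem and gives no constant additive gap. For the related min-max problem of selecting items, Kasperski, Kurpisz and Zieli\'nski \cite{kkz} rule out constant approximation factors, and Doerr \cite{doerr} rounds a linear program by pessimistic estimators. We know of no earlier additive approximation threshold for minimax prefix coding.

Several tools are borrowed. The parametrization of $V$ in Lemma~\ref{lem:V} is, in another form, that of Fedotov, Harremo\"es and Tops{\o}e \cite{fht}. Lemma~\ref{lem:pipage} is pipage rounding \cite{as} with a concave estimator, as in \cite{ho}. Hiding a random set is a standard way to bound oracle algorithms, and Dobzinski and Vondr\'ak \cite{dv} turned such bounds into computational hardness for submodular maximization, using list decoding. Our reductions start from a two-query PCP \cite{mr,bmv}. They use the conflict graph of \cite{fglss}, a biased form of the long code \cite{bgs}, and the view of a two-prover game as a quadratic program \cite{fl}.

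\section{Robust Huffman Coding}\label{sec:alg}

We seek a code of small excess in (\ref{J}), for an arbitrary closed $\cN\subseteq\cM_R$.

\begin{theorem}\label{thm:alg}
Given $\mu$, $R$, $\eps\in(0,1)$ and a worst-case oracle for $\cN\subseteq\cM_R$, a deterministic algorithm finds a code of excess at most $V(R)+\eps$. Its running time is $\exp(O(\eps^{-2}\log(2/\eps)))$ times a polynomial in the input length.
\end{theorem}

The algorithm enumerates lengths for the few symbols of large nominal probability, solves a convex program for the rest, and rounds with an exponential cost. We begin with the choice of exponent. For $\beta>0$ let
\[
\psi(\beta)=\max_{a\in[0,1]}\big(\log(1-a+ae^\beta)-\beta a\big)\ \ge 0 .
\]

\begin{lemma}\label{lem:V}
For every $R>0$ there are $\beta>0$ and $0<a<b<1$ with $\bd(b\|a)=R$ and
\[
V(R)=b-a=\frac{R+\psi(\beta)}{\beta}.
\]
Moreover, $e^\beta-1\le e\beta\,e^{\psi(\beta)}$ for every $\beta>0$.
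\end{lemma}

\begin{IEEEproof}
The function maximized in $\psi$ is concave. Its maximum is at $a=1/\beta-1/(e^\beta-1)\in(0,1)$, where $1-a+ae^\beta=(e^\beta-1)/\beta$. Since $\beta a<1$, the last claim follows.

Put $b=ae^\beta/(1-a+ae^\beta)\in(a,1)$. Then
\[
\bd(b\|a)=\beta b-\log(1-a+ae^\beta)=\beta(b-a)-\psi(\beta).
\]
This is continuous in $\beta$ and tends to $0$ as $\beta\to0$. It tends to infinity as $\beta\to\infty$, because then $a\to0$ and $b\to1$. Choose $\beta$ so that it equals $R$. Then $(R+\psi(\beta))/\beta=b-a\le V(R)$. Conversely, if $\bd(b'\|a')\le R$, then (\ref{gibbs}) on two points gives $\beta(b'-a')\le R+\psi(\beta)$.
\end{IEEEproof}

Let $g$ be the function that equals $D^{-n}$ at each integer $n$ and is linear between consecutive integers. It is convex and strictly decreasing. Call $x\in[1,\infty)^M$ a \emph{relaxed code} if $\sum_ig(x_i)\le1$. Every convex combination of codes is a relaxed code. For a relaxed code $x$, let $F=\{i:x_i\notin{\mathbb Z}\}$, and let $f_i=x_i-\lfloor x_i\rfloor$ for $i\in F$.

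\begin{lemma}\label{lem:pipage}
Let $x$ be a relaxed code. Let $\Phi(y)$ be a nonnegative linear combination of products $\prod_{i\in F}(1+c_iy_i)$ with all $c_i\ge0$. With $O(M)$ evaluations of $\Phi$ one can find $y\in[0,1]^F$ such that $\Phi(y)\le\Phi(f)$, at most one $y_i$ is fractional, and
\[
\ell_i=\lfloor x_i\rfloor+\lceil y_i\rceil\ \ (i\in F),\qquad \ell_i=x_i\ \ (i\notin F)
\]
is a code.
\end{lemma}

\begin{IEEEproof}
For $y_i\in[0,1]$ we have $g(\lfloor x_i\rfloor+y_i)=D^{-\lfloor x_i\rfloor}-w_iy_i$, where $w_i=(1-1/D)D^{-\lfloor x_i\rfloor}$. Start from $y=f$. While two entries $y_i,y_j$ are fractional, consider replacing them by $y_i+\theta/w_i$ and $y_j-\theta/w_j$. This preserves the sum of the values of $g$. Each product in $\Phi$ becomes a quadratic in $\theta$ with nonpositive leading coefficient, so $\Phi$ is concave in $\theta$. Hence moving to one of the two ends of the feasible interval for $\theta$ does not increase $\Phi$. That move makes one more entry an integer. At the end, rounding up the last fractional entry only lowers the sum of the values of $g$.
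\end{IEEEproof}

\begin{lemma}\label{lem:round}
Let $x$ be a relaxed code with $\mu_i\le\eta$ for all $i\in F$. Then one can construct a code $\ell$ such that
\[
\E_\nu(\ell-x)\le V(R)+e\eta\quad\text{for all }\nu\in\cM_R.
\]
\end{lemma}

\begin{IEEEproof}
Take $\beta$ from Lemma~\ref{lem:V}, and apply Lemma~\ref{lem:pipage} to
\[
\Phi(y)=\sum_{i\notin F}\mu_i+\sum_{i\in F}\mu_ie^{-\beta f_i}\big(1+(e^\beta-1)y_i\big).
\]
By the definition of $\psi$, $\Phi(f)\le e^{\psi(\beta)}$. Rounding up the last entry adds at most $\eta(e^\beta-1)$. Therefore
\begin{equation}
\sum_i\mu_ie^{\beta(\ell_i-x_i)}=\Phi(\lceil y\rceil)\le e^{\psi(\beta)}(1+e\beta\eta). \label{expcost}
\end{equation}
Now (\ref{gibbs}) gives $\beta\,\E_\nu(\ell-x)\le R+\psi(\beta)+e\beta\eta$.
\end{IEEEproof}

The exponential Huffman algorithm \cite{hkt,parker,humblet}, run on the weights $\mu_ie^{-\beta x_i}$, minimizes the left side of (\ref{expcost}) over all codes. It can therefore serve as the rounding step.

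It remains to find a good relaxed code that is integral on the likely symbols.

\begin{lemma}\label{lem:relax}
Let $I$ be a set of $h$ symbols and let $\delta\in(0,1)$. Using the oracle, one can find a relaxed code $x$ that is integral on $I$ and has $J(x)\le J^*+2\delta$. The time is $\exp(O(h(R+1)/\delta))$ times a polynomial in the input length and $\log(1/\delta)$.
\end{lemma}

\begin{IEEEproof}
Let $K=\lceil e^{(R+1)/\delta}\rceil$ and $K'=\lceil\log_D\max(h,1)\rceil$. We first show that some code of excess at most $\delta$ has all lengths at most $M$, and lengths at most $K+K'+1$ on $I$.

Since $J$ is nondecreasing, there is an optimal code tree in which every internal node has at least two children. Its depth is less than $M$. If the depth is at most $K$, the claim holds. Otherwise follow a path from the root to a deepest leaf. Each of its first $K$ nodes has a child off the path. The subtrees at these children are disjoint, so one has a leaf set $W$ with $\mu(W)\le1/K$. Push that subtree down one level. This frees a node of depth at most $K+1$, which has at least $h$ descendants at depth $K+K'+1$. Move each symbol of $I$ that is deeper than this to its own such descendant.

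Lengths have increased only on $W$, and by at most one. For $\nu\in\cM_R$, inequality (\ref{gibbs}) with $\xi=(\log K)\one_W$ gives
\[
\nu(W)\le(R+\log2)/\log K\le\delta .
\]
The claim follows from (\ref{lip}).

Next we count the vectors $(\ell_i)_{i\in I}$ that obey these length bounds and the Kraft inequality. The positive integers $n_i=D^{\max(K'-\ell_i,0)}$ have sum at most $D^{K'}+h\le(D+1)h$ when $h\ge1$. There are at most $2^{(D+1)h}$ such tuples, and each $n_i$ leaves at most $K+2$ choices of $\ell_i$. So the vectors can be listed in time $\exp(O(h(R+1)/\delta))$.

If $h=M$, evaluate $J$ on each of them. Otherwise discard those of Kraft sum one, which extend to no code. For each remaining vector, minimize $J$ over the relaxed codes in $[1,3M]^M$ that extend it. The unused Kraft mass is at least $D^{-M}$, so the feasible polytope contains the cube $[2M,3M]^{M-h}$. Membership in the polytope is easy to test, and $J$ is convex and Lipschitz by (\ref{lip}). Hence the ellipsoid method \cite{gls} finds a feasible point within $\delta$ of the minimum in polynomial time. Return the best point found.
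\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
Put $\delta=\eps/5$. If $R\ge\log(2/\eps)$, then $V(R)\ge1-\eps/2$. Apply Lemma~\ref{lem:relax} with $I$ empty and round every length up. The excess is at most $1+2\delta<V(R)+\eps$.

Otherwise apply Lemma~\ref{lem:relax} with $I=\{i:\mu_i>\delta\}$, so that $h<1/\delta$. Then apply Lemma~\ref{lem:round} with $\eta=\delta$. By (\ref{lip}), the excess is at most $V(R)+(2+e)\delta<V(R)+\eps$. The time bound holds because $R<\log(2/\eps)$.
\end{IEEEproof}

\section{Hardness of Robust Huffman Coding}\label{sec:hard}

The rounding in Lemma~\ref{lem:round} protects against the whole ball and makes no use of $\cN$. We now show that no efficient use of $\cN$ improves the guarantee.

\begin{theorem}\label{thm:hard}
Fix $R>0$ and $0<\eps<V(R)$. Consider finding a code of excess at most $V(R)-\eps$, where $\mu$ is uniform and $\cN\subseteq\cM_R$ is a polytope.

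(a) With only a worst-case oracle, a randomized algorithm that always succeeds with probability at least $1/2$ needs $e^{\Omega(M)}$ calls, for infinitely many $M$.

(b) Unless P${}={}$NP, no polynomial-time algorithm solves the problem, even when given both a linear system for $\cN$ and a worst-case oracle.
\end{theorem}

\subsection{Balanced Codes}

For integers $L\ge1$ and $1\le j\le D^L$, put
\begin{equation}
M=D^L+(D-1)j,\qquad t=Dj. \label{Mt}
\end{equation}
For each set $S$ of $t$ symbols, $\ell^S=L+\one_S$ has Kraft sum one and so is a code. Write $u$ for the uniform distribution and $u_T$ for the uniform distribution on $T$. Let $T(x)$ be the set of positions of the $t$ largest entries of $x$, with ties broken by index.

\begin{lemma}\label{lem:bal}
Every code $\ell$ on this alphabet has at least $j$ lengths greater than $L$, and satisfies
\[
\E_u(\ell)\ge L+t/M,\qquad \E_{u_{T(\ell)}}(\ell)\ge L+1.
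\]
\end{lemma}

\begin{IEEEproof}
At most $D^L$ codewords have length at most $L$, which gives the first claim. By convexity, $g(\E_u(\ell))\le1/M=g(L+t/M)$, which gives the second. The third is clear if every length in $T(\ell)$ exceeds $L$. Otherwise the $D^L-j$ lengths outside $T(\ell)$ are all at most $L$. Then
\[
\sum_{i\in T(\ell)}D^{-\ell_i}\le jD^{-L}=tD^{-L-1},
\]
and Jensen's inequality completes the proof.
\end{IEEEproof}

Fix a rational $\delta\in(0,\eps/5]$. By Lemma~\ref{lem:V} and continuity, there are rationals $0<a<b<1$ with
\[
\bd(b\|a)<R,\qquad b-a>V(R)-\delta.
\]
Let $p=(b-a)/(1-a)$, and take $j=\lfloor aD^L/(D-a(D-1))\rfloor$ in (\ref{Mt}). Then $t/M\to a$ as $L\to\infty$. In the rest of this section, $L$ is large and $o(1)$ refers to this limit.

For $|T|=t$, let $\nu^T=(1-p)u+pu_T$. The convex hull of these sources is
\[
\cP=\Big\{\nu:\ \sum_i\nu_i=1,\ \ 0\le\nu_i-\frac{1-p}{M}\le\frac pt\Big\}.
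\]
Every $\nu\in\cP$ has $\nu_i\le1/t$. Since $\nu^T(T)\to b$, we have
\[
\KL(\nu^T\|u)=\bd\big(\nu^T(T)\,\|\,t/M\big)\to\bd(b\|a)<R,
\]
so $\cP\subseteq\cM_R$ for $\mu=u$. By symmetry, all $\nu^T$ have the same baseline $B_0$. By concavity, $B\ge B_0$ on $\cP$.

Given $\cN\subseteq\cP$, say that a vector $x$ \emph{passes} if $\nu^{T(x)}\in\cN$.

\begin{lemma}\label{lem:pass}
Let $\cN\subseteq\cP$.

(i) If $x$ passes, then $\nu^{T(x)}$ is a correct oracle answer for $x$.

(ii) Suppose some set $S$ of size $t$ has $\nu(S)\le a+2\delta$ for all $\nu\in\cN$. Then every code that passes has excess greater than $V(R)-\eps$.
\end{lemma}

\begin{IEEEproof}
On $\cP$, the source $\nu^{T(x)}$ both maximizes $\E_\nu(x)$ and minimizes $B$. This proves (i). For (ii),
\[
J^*\le J(\ell^S)\le L+a+2\delta-B_0 .
\]
By Lemma~\ref{lem:bal}, a code that passes has
\begin{align*}
J(\ell)&\ge(1-p)(L+t/M)+p(L+1)-B_0\\
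&=L+b-B_0+o(1).
\end{align*}
The difference is at least $V(R)-3\delta-o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}(a)]
Choose $S$ uniformly among the sets of size $t$, and let
\[
\cN=\{\nu\in\cP:\nu(S)\le a+2\delta\}.
\]
This set contains $u$. Let the oracle return $\nu^{T(x)}$ whenever $x$ passes. A fixed $x$ passes unless $|T(x)\cap S|/t>t/M+\delta$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, that event has probability at most $e^{-2\delta^2t}$.

Fix the random bits of an algorithm that makes at most $Q$ calls, and run it with the answers $\nu^{T(x)}$. Its queries and its output do not depend on $S$. They all pass, except with probability at most $(Q+1)e^{-2\delta^2t}$. If they all pass, this run is the true run, and it fails by Lemma~\ref{lem:pass}. Hence $Q+1\ge e^{2\delta^2t}/2$.
\end{IEEEproof}

\subsection{Explicit Linear Systems}

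For part (b), the inequality on $\nu(S)$ must be implied by a system written down without knowledge of $S$. We use the following theorem \cite[Theorem~1.2]{bmv}. The earlier version in \cite{mr}, of size $n^{1+o(1)}$, would also suffice.

{\it PCP Theorem}: For every $s>0$ there are a finite set $\Sigma$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula of size $n$ to $m\le n(\log n)^{O(1)}$ constraints, each on two distinct $\Sigma$-valued variables. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise no assignment satisfies more than $sm$ of them.

By repeating all constraints equally often, we may assume $m\ge n$. Constraint $\kappa$ has variables $v_\kappa,v'_\kappa$ and a set $A_\kappa\subseteq\Sigma^2$ of satisfying pairs.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}(b)]
Apply the PCP theorem with $s=(a\delta/2)^2$. Let $L$ be least with $D^L\ge m^2$, so that $M=\Theta(m^2)$. Choose a positive integer $q$ with $aq$ an integer. Let $\Omega=\{1,\ldots,q\}^{\Sigma^2}$, a set of constant size. Label the $M$ symbols by pairs $(\kappa,\omega)$, $\omega\in\Omega$, as evenly as possible. The label of a uniform symbol is then within total variation $O(1/m)$ of uniform.

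{\it The set.} Let $Z$ be the nonempty polytope of nonnegative vectors $z$, with entries $z_{v,\sigma}$ for each variable $v$ and $\sigma\in\Sigma$, and $z_{\kappa,\alpha}$ for each constraint $\kappa$ and $\alpha\in A_\kappa$, such that
\begin{gather*}
\sum_{\sigma}z_{v,\sigma}=1,\qquad\sum_{\alpha\in A_\kappa}z_{\kappa,\alpha}\le1,\\
z_{\kappa,(\sigma,\sigma')}\le z_{v_\kappa,\sigma},\qquad
z_{\kappa,(\sigma,\sigma')}\le z_{v'_\kappa,\sigma'}.
\end{gather*}
For a symbol $i$ with label $(\kappa,\omega)$, define
\[
\phi^z_i=\sum_{\alpha\in A_\kappa}z_{\kappa,\alpha}\big(\one[\omega_\alpha\le aq]-a\big)\in[-1,1],
\]
and let
\[
\cN=\{\nu\in\cP:\ \E_\nu(\phi^z)\le\delta\text{ for all }z\in Z\}.
\]
The quantity $\max_{z\in Z}\E_\nu(\phi^z)$ is the value of a linear program whose cost vector is linear in $\nu$. It is at most $\delta$ exactly when the dual program has a feasible point $\zeta$ of value at most $\delta$. These conditions are linear in $(\nu,\zeta)$. So a linear system for $\cN$ can be written in polynomial time.

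For uniform $\omega$, the indicators $\one[\omega_\alpha\le aq]$ are independent with mean $a$. Hence, uniformly in $z$,
\begin{align}
\E_u(\phi^z)&=o(1),\label{mean}\\
\E_u\big((\phi^z)^2\big)&=\frac{a(1-a)}{m}\sum_{\kappa,\alpha}z_{\kappa,\alpha}^2+o(1).\label{var}
\end{align}
By (\ref{mean}), $u\in\cN$, so $\cN$ is nonempty.

{\it Unsatisfiable formulas.} Given $z\in Z$, assign each variable $v$ the value $\sigma$ with probability $z_{v,\sigma}$, independently. Constraint $\kappa$ holds with probability
\[
\sum_{(\sigma,\sigma')\in A_\kappa}z_{v_\kappa,\sigma}\,z_{v'_\kappa,\sigma'}\ \ge\sum_{\alpha\in A_\kappa}z_{\kappa,\alpha}^2 .
\]
So (\ref{var}) is at most $s+o(1)$. For every $\nu\in\cP$,
\[
\E_\nu(\phi^z)\le\frac Mt\,\E_u(|\phi^z|)\le\frac Mt\sqrt{s+o(1)}=\frac\delta2+o(1).
\]
Thus $\cN=\cP$, and every vector passes.

{\it Satisfiable formulas.} Let $z\in Z$ be the $0/1$ vector of a satisfying assignment, with one entry $z_{\kappa,\alpha}=1$ for each $\kappa$. Then $\phi^z=\one_{S_0}-a$ for some set $S_0$. By (\ref{mean}), $|S_0|=t+o(M)$. Add or delete $o(M)$ symbols to obtain a set $S$ of size $t$. Every $\nu\in\cN$ has $\nu(S_0)\le a+\delta$ and $\nu_i\le1/t$, so $\nu(S)\le a+2\delta$. Hence Lemma~\ref{lem:pass}(ii) applies.

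{\it The decision procedure.} Run the supposed algorithm on the system for $\cN$. At each oracle call $x$, test by linear programming whether $x$ passes, and if so answer $\nu^{T(x)}$. Test the output code in the same way. If any test fails, stop and declare the formula satisfiable. Otherwise declare it unsatisfiable.

By Lemma~\ref{lem:pass}(i), every answer supplied is correct, so this takes polynomial time and uses no oracle. For an unsatisfiable formula, no test fails. For a satisfiable formula, a run with no failed test would output a code of excess greater than $V(R)-\eps$, contrary to the guarantee. The procedure therefore decides 3-SAT.
\end{IEEEproof}

\section{Coding for a List of Sources}\label{sec:list}

We return to (\ref{J}) with $\cN$ a list of $k$ distributions, for which the oracle is immediate. The polytope $\cP$ above has exponentially many vertices, so Theorem~\ref{thm:hard} does not apply to lists. Here the radius controls the running time needed for a given excess.

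\begin{theorem}\label{thm:list}
Let $\cN\subseteq\cM_R$ be a list of $k$ sources, and let $N$ be the input length.

(a) For every $\eps\in(0,1)$, a code of excess at most $\eps$ can be found deterministically in time
\[
(3k)^{O\left(e^{R/\eps}(R+1)^4\eps^{-6}\right)}\,N^{O(1)}.
\]

(b) Fix $\eps,\gamma\in(0,1)$. Under the exponential time hypothesis, no algorithm attains excess $\eps$ for all lists and all radii in time $N^{O(e^{(1-\gamma)R/\eps})}$.

(c) Fix an integer $r\ge2$. If $R$ is unrestricted, finding a code of excess less than $1-1/r$ is NP-hard, even when each source is uniform on $r$ symbols.
\end{theorem}

Rounding up the ideal minimax lengths gives excess less than one, by (\ref{lip}). Part (c) says that, for general lists, no polynomial-time algorithm improves this guarantee by a constant unless P${}={}$NP.

\begin{IEEEproof}[Proof of (a)]
Set
\[
\delta=\frac{\eps^2}{10(R+1)},\quad
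\tau=\frac{\delta^2}{\log3k},\quad
\eta=\tau e^{-1-R/(\eps-4\delta)}.
\]
Obtain $x$ from Lemma~\ref{lem:relax} with $I=\{i:\mu_i>\eta\}$. Since $R/(\eps-4\delta)\le R/\eps+1$,
\[
|I|\le1/\eta\le e^{2+R/\eps}\,\delta^{-2}\log3k,
\]
which gives the stated time. We split the rounding error of each source $\nu$ according to whether $\nu_i>\tau$.

The terms $\nu_i\log(\nu_i/\mu_i)-\nu_i+\mu_i$ are nonnegative and sum to at most $R$. If $i\in F$ and $\nu_i>\tau$, then $\mu_i\le\eta$, so the term is at least
\[
\nu_i\big(\log(\tau/\eta)-1\big)=\nu_iR/(\eps-4\delta).
\]
Such symbols therefore have total probability at most $\eps-4\delta$. Each has its length raised by less than one.

For $i\in F$, let $\bar\nu_i=\nu_i$ if $\nu_i\le\tau$, and $\bar\nu_i=0$ otherwise. Then $\sum_i\bar\nu_i^2\le\tau$. With $\lambda=(2/\delta)\log3k$, apply Lemma~\ref{lem:pipage} to
\[
\Phi(y)=\sum_{\nu\in\cN}\prod_{i\in F}e^{-\lambda\bar\nu_if_i}\big(1+(e^{\lambda\bar\nu_i}-1)y_i\big).
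\]
Hoeffding's lemma \cite{hoeffding} states that $\psi(\beta)\le\beta^2/8$, so $\Phi(f)\le ke^{\lambda^2\tau/8}$. Also $1+(e^\beta-1)y_i\ge e^{\beta y_i}$ on $[0,1]$, by convexity. Thus, for each $\nu\in\cN$,
\[
\sum_{i\in F}\bar\nu_i(y_i-f_i)\le\frac{\log\Phi(y)}{\lambda}\le\frac{\log k}{\lambda}+\frac{\lambda\tau}{8}\le\frac{3\delta}4 .
\]
Rounding up the last entry adds at most $\tau\le\delta/4$. Altogether $\E_\nu(\ell-x)\le\eps-3\delta$. By (\ref{lip}), the excess is at most $\eps-\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b) and (c)]
Fix $r\ge2$ and a rational $p\in(0,1]$. Apply the PCP theorem with $s=1/(2Dr^3)$. In (\ref{Mt}), take $j=\lfloor m/D\rfloor$ and the least $L$ with $D^L\ge m|\Sigma|^2$. Then $t\le m$ and $M=O(m)$.

Use one symbol for each pair $(\kappa,\alpha)$ with $\alpha\in A_\kappa$, and call the remaining symbols \emph{blank}. Two distinct symbols \emph{conflict} if one of them is blank, or if they give different values to a common variable. A \emph{clique} is a set of $r$ pairwise conflicting symbols. There are at least $j$ blanks, so cliques exist for large $m$. List the sources
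\[
(1-p)u+pu_C,\qquad C\text{ a clique},
\]
and let $\mu=u$. There are at most $M^r$ of them. By convexity, each has relative entropy at most $p\log(M/r)$ from $u$, so we may take $R\le p\log M$. They have a common baseline $B_1$, and
\begin{equation}
J(\ell)+B_1=(1-p)\E_u(\ell)+p\max_C\E_{u_C}(\ell). \label{listJ}
\end{equation}

If the formula is satisfiable, a satisfying assignment gives $m$ symbols with no conflicts. Let $S$ consist of $t$ of them. Each clique meets $S$ at most once, so
\[
J(\ell^S)+B_1\le L+(1-p)t/M+p/r.
\]

If the formula is unsatisfiable, we claim that every set $W$ of $j$ symbols contains a clique. Suppose not. Then $W$ has fewer than $r$ blanks and fewer than $r$ symbols of any one constraint, and it gives fewer than $r$ values to any one variable. So at least $(j-r)/r$ constraints have a symbol in $W$. Assign each variable, independently and uniformly, one of the values that $W$ gives it, if there are any. Each of those constraints then holds with probability at least $1/r^2$. But $(j-r)/r^3>sm$ for large $m$, a contradiction.

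By Lemma~\ref{lem:bal}, every code then has a clique on which all lengths exceed $L$, and
\[
J(\ell)+B_1\ge L+(1-p)t/M+p.
\]
The right side of (\ref{listJ}) can be evaluated exactly. Hence any code of excess less than $p(1-1/r)$ decides satisfiability. Taking $p=1$ proves (c).

For (b), choose $p$ with $\eps<p<\min(1,\eps/(1-\gamma))$, and then $r$ with $p(1-1/r)>\eps$. The supposed algorithm would decide the formula in time
\[
\exp\big(O(M^{(1-\gamma)p/\eps}\log M)\big)=\exp\big(O(n^{1-\gamma'})\big)
\]
for some $\gamma'>0$. By the sparsification lemma \cite{ipz}, this contradicts the exponential time hypothesis.
\end{IEEEproof}

\section{Enclosing-Ball and Maximin Coding}\label{sec:ball}

For redundancy with ideal lengths, a set is equivalent to its smallest enclosing ball, and minimax equals maximin. Both facts come from the redundancy-capacity theorem \cite{dlg}, \cite[Section~13.1]{ct}. We use it in the following form. If $\mu$ minimizes $\max_{\nu\in\cN}\KL(\nu\|\mu)$ and $R$ is the minimum, then some prior $\Pi$ on $\cN$ has mean $\mu$ and satisfies $\int\KL(\nu\|\mu)\,d\Pi=R$.

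For prefix codes, the maximin value is
\[
J_*=\sup_\Pi\,\min_{\ell\in\cC}\int\big(\E_\nu(\ell)-B(\nu)\big)\,d\Pi(\nu),
\]
the supremum being over priors on $\cN$. The inner minimum is attained by the Huffman code of the mean of $\Pi$.

\begin{theorem}\label{thm:ball}
(a) Let $\cM_R$ be the smallest relative entropy ball containing $\cN$. Every minimax redundancy code for $\cM_R$ has excess redundancy at most $V(R)+\mu_{\max}$ on $\cN$. Given $\mu$, a code with the same guarantee can be found in polynomial time.

(b) For each of the four objectives and every closed $\cN\subseteq\cM_R$,
\[
0\le J^*-J_*\le V(R)+e\mu_{\max}.
\]
For each $R>0$, there are sets with $\mu_{\max}\to0$ and $J^*-J_*\to V(R)$.
\end{theorem}

\begin{IEEEproof}
(a) We build a generalized Shannon code in the sense of \cite{ds}. Start with all lengths zero. Repeatedly add one to a length for which $\mu_iD^{\ell_i}$ is smallest, until the Kraft inequality holds. Let $\ell$ be the result, $\ell'$ the vector before the last step, and $\theta$ the smallest value at that step. Every length has been increased at least once, each time at a value at most $\theta$. Hence
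\[
\theta\le\mu_iD^{\ell'_i}\le\mu_iD^{\ell_i}\le D\theta\quad\text{for all }i.
\]
The Kraft sum of $\ell'$ exceeds one, so $\theta<1$ and the number of steps is polynomial.

By these inequalities, $\ell'_i$ minimizes $\mu_in+\frac{\theta D}{D-1}D^{-n}$ over integers $n$. Sum over $i$ and compare with the Huffman code of $\mu$, whose Kraft sum is smaller than that of $\ell'$. This gives $\E_\mu(\ell')\le\Lambda(\mu)$, and so $\E_\mu(\ell)\le\Lambda(\mu)+\mu_{\max}$.

The numbers $\rho_i=\ell_i+\log_D\mu_i$ lie in an interval of length one. Integrating $\nu(W)-\mu(W)\le V(R)$ over the level sets of $\rho$ gives $\E_\nu(\rho)\le\E_\mu(\rho)+V(R)$ on $\cM_R$. Now use the identity
\begin{equation}
\E_\nu(\ell)-\Ent_D(\nu)=\frac{\KL(\nu\|\mu)}{\log D}+\E_\nu(\ell+\log_D\mu). \label{ident}
\end{equation}
It shows that the redundancy of $\ell$ on the whole ball is at most
\[
\frac{R}{\log D}+\Lambda(\mu)-\Ent_D(\mu)+V(R)+\mu_{\max}.
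\]
A minimax code for the ball obeys the same bound. On the other hand, (\ref{ident}) holds for every code. Averaging it over the prior of the redundancy-capacity theorem gives $J^*\ge R/\log D+\Lambda(\mu)-\Ent_D(\mu)$.

(b) Only the finitely many codes with lengths at most $M$ matter. By the minimax theorem, $J_*$ is the minimum of $J$ over their convex hull. A minimizer is a relaxed code, so Lemma~\ref{lem:round} and (\ref{lip}) give the upper bound. The lower bound is immediate.

For sharpness, take $\cN=\cP$ from Section~\ref{sec:hard}. Every code passes, so $J^*\ge L+b-B_0-o(1)$. The average of all the codes $\ell^S$ is the constant vector $L+t/M$, so $J_*\le L+a-B_0+o(1)$. Finally, $b-a$ can be taken arbitrarily close to $V(R)$.
\end{IEEEproof}

The sets in Theorem~\ref{thm:hard} have radius at most $R$. Their centers lie in $\cP$, and so have largest probability $O(1/M)$. Thus, for redundancy over sets whose centers have only small probabilities, coding for the enclosing ball as in \cite{brc} loses at most $V(R)+o(1)$. Unless P${}={}$NP, no polynomial-time algorithm with the access allowed in Theorem~\ref{thm:hard}(b) improves on that guarantee by a constant.

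\begin{thebibliography}{99}

\bibitem{vajda}
I.~Vajda, ``Note on Discrimination Information and Variation,'' {\em IEEE Trans. Inf. Theory}, vol.~IT-16, pp.~771--773, 1970.

\bibitem{fht}
A.A.~Fedotov, P.~Harremo\"es and F.~Tops{\o}e, ``Refinements of Pinsker's Inequality,'' {\em IEEE Trans. Inf. Theory}, vol.~49, pp.~1491--1498, 2003.

\bibitem{cr05}
C.D.~Charalambous and F.~Rezaei, ``Robust Coding for Uncertain Sources: A Minimax Approach,'' {\em Proc. IEEE Int. Symp. Inf. Theory}, pp.~1539--1543, 2005.

\bibitem{davisson}
L.~Davisson, ``Universal Noiseless Coding,'' {\em IEEE Trans. Inf. Theory}, vol.~IT-19, pp.~783--795, 1973.

\bibitem{brc}
M.B.~Baer, F.~Rezaei and C.D.~Charalambous, ``Minimum Redundancy Coding for Uncertain Sources,'' arXiv:1102.2678, 2011.

\bibitem{gg}
P.~Gawrychowski and T.~Gagie, ``Minimax Trees in Linear Time with Applications,'' {\em Proc. IWOCA}, 2009. arXiv:0812.2868.

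\bibitem{adem}
S.~Angelopoulos, C.~D\"urr, A.~Elenter and G.~Melidi, ``Scenario-Based Robust Optimization of Tree Structures,'' arXiv:2408.11422, 2024.

\bibitem{dlg}
L.~Davisson and A.~Leon-Garcia, ``A Source Matching Approach to Finding Minimax Codes,'' {\em IEEE Trans. Inf. Theory}, vol.~IT-26, pp.~166--174, 1980.

\bibitem{hkt}
T.C.~Hu, D.J.~Kleitman and J.K.~Tamaki, ``Binary Trees Optimum Under Various Criteria,'' {\em SIAM J. Appl. Math.}, vol.~37, pp.~246--256, 1979.

\bibitem{parker}
D.S.~Parker, Jr., ``Conditions for Optimality of the Huffman Algorithm,'' {\em SIAM J. Comput.}, vol.~9, pp.~470--489, 1980.

\bibitem{humblet}
P.A.~Humblet, ``Generalization of Huffman Coding to Minimize the Probability of Buffer Overflow,'' {\em IEEE Trans. Inf. Theory}, vol.~IT-27, pp.~230--232, 1981.

\bibitem{ccl}
T.~Charalambous, C.D.~Charalambous and S.~Loyka, ``Variable Length Lossless Coding for Variational Distance Class: An Optimal Merging Algorithm,'' arXiv:1202.0136, 2012.

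\bibitem{ds}
M.~Drmota and W.~Szpankowski, ``Precise Minimax Redundancy and Regret,'' {\em IEEE Trans. Inf. Theory}, vol.~50, pp.~2686--2707, 2004.

\bibitem{baer06}
M.B.~Baer, ``A General Framework for Codes Involving Redundancy Minimization,'' {\em IEEE Trans. Inf. Theory}, vol.~52, pp.~344--349, 2006.

\bibitem{kkz}
A.~Kasperski, A.~Kurpisz and P.~Zieli\'nski, ``Approximating the Min-Max (Regret) Selecting Items Problem,'' {\em Inf. Process. Lett.}, vol.~113, 2013.

\bibitem{doerr}
B.~Doerr, ``Improved Approximation Algorithms for the Min-Max Selecting Items Problem,'' {\em Inf. Process. Lett.}, vol.~113, pp.~747--749, 2013.

\bibitem{as}
A.A.~Ageev and M.I.~Sviridenko, ``Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee,'' {\em J. Comb. Optim.}, vol.~8, pp.~307--328, 2004.

\bibitem{ho}
N.J.A.~Harvey and N.~Olver, ``Pipage Rounding, Pessimistic Estimators and Matrix Concentration,'' {\em Proc. ACM-SIAM SODA}, 2014.

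\bibitem{dv}
S.~Dobzinski and J.~Vondr\'ak, ``From Query Complexity to Computational Complexity,'' {\em Proc. ACM STOC}, 2012.

\bibitem{mr}
D.~Moshkovitz and R.~Raz, ``Two-Query PCP with Subconstant Error,'' {\em J. ACM}, vol.~57, no.~5, 2010.

\bibitem{bmv}
M.~Bafna, D.~Minzer and N.~Vyas, with an appendix by Z.~Yun, ``Quasi-Linear Size PCPs with Small Soundness from HDX,'' arXiv:2407.12762, 2024.

\bibitem{fglss}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy, ``Interactive Proofs and the Hardness of Approximating Cliques,'' {\em J. ACM}, vol.~43, pp.~268--292, 1996.

\bibitem{bgs}
M.~Bellare, O.~Goldreich and M.~Sudan, ``Free Bits, PCPs, and Nonapproximability---Towards Tight Results,'' {\em SIAM J. Comput.}, vol.~27, pp.~804--915, 1998.

\bibitem{fl}
U.~Feige and L.~Lov\'asz, ``Two-Prover One-Round Proof Systems: Their Power and Their Problems,'' {\em Proc. ACM STOC}, 1992.

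\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, {\em Geometric Algorithms and Combinatorial Optimization}. Springer-Verlag, 1988.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability Inequalities for Sums of Bounded Random Variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi and F.~Zane, ``Which Problems Have Strongly Exponential Complexity?'' {\em J. Comput. Syst. Sci.}, vol.~63, pp.~512--530, 2001.

\bibitem{ct}
T.~Cover and J.~Thomas, {\em Elements of Information Theory}, Second Edition. Wiley-Interscience, 2006.

\end{thebibliography}

\end{document}
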